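# THE MEAN–QUANTILE TRADE-OFF IN ERGODIC DISCOUNTED MDPS IS EXPONENTIALLY SMALL, WITH AN EXACT EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lower-quantile constraint on the discounted return is meant to exchange some expected return for protection against poor outcomes. We ask how much protection is available. Consider a finite Markov decision process whose mean-optimal policy is unique, irreducible and noisy, and let the effective horizon $H=1/\log(1/\gamma)$ grow. We show that no history-dependent policy improves on the mean-optimal one by more than $e^{-(\kappa-o(1))H}$, either in violation probability or in any fixed quantile. The constant $\kappa>0$ is explicit. It is determined by the first risk sensitivities at which the mean-optimal policy ties for the entropic criterion, and it is exact unless that tie is a tangency. We also determine the price of the available protection: lowering the violation probability by $e^{-\zeta H}$, with $\zeta>\kappa$, costs $e^{-(2(\zeta-\kappa)+o(1))H}$ in expected return. The proofs rest on an asymptotic formula for the risk advantage of distributional credit assignment. The formula also shows that every constrained optimum takes exactly the risk-neutral action until the outcome is exponentially close to decided. No density or non-lattice assumption is needed.

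## 1 INTRODUCTION

An inventory manager or investor may want a large expected profit together with a limit on the chance of missing a target. Writing $G^\pi$ for the discounted return of a policy $\pi$, this leads to

$$\max_\pi\ \mathbb E[G^\pi]\qquad\text{subject to}\qquad \Pr(G^\pi\le q)\le\alpha. \tag{1}$$

Anonymous (2026) approaches (1) by tracking the return that remains to be earned. Each action receives a reward advantage and a risk advantage, and a Lagrange multiplier balances the two. A distinctive feature of this formulation is that both advantages concern the same return. This raises a question: *when do the two advantages disagree, and how much can a policy gain from their disagreement?*

One might expect a polynomial answer. The return fluctuates on the scale $\sqrt H$, and a policy has about $H$ decisions with which to react to its luck. In a simple problem with a fixed deadline $N$, feedback does reduce the violation probability by at least a constant times $N^{-1/2}$ (Section 5). We show that for the infinite-horizon discounted return the gain is exponentially small.

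Three obstacles stand in the way.

1. The violation probabilities being compared are both of order one. Their large-deviation exponents vanish, and an Edgeworth expansion of finite order cannot resolve an exponentially small difference.
2. Risk advantages accumulate without discounting, and a competing policy may keep the outcome undecided for a long time. We therefore need their exact sign, uniformly from the center of the distribution into both tails.
3. Passing from probabilities to quantiles requires estimates on exponentially short intervals, although rewards may be discrete.

We make four contributions.

- We identify the long-horizon risk advantage. It is asymptotically a positive multiple of an entropic action gap, at a risk sensitivity determined by the remaining requirement (Proposition 1).
- We show that every solution of (1) takes the mean-optimal action throughout an interval of remaining requirements whose length is proportional to $H$ (Theorem 1).
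- We compute the exponent of the largest possible improvement in a violation probability or a quantile (Theorem 2).
- We compute the exponent of the expected return that must be given up for a prescribed improvement (Theorem 3).

Thus, at long horizons, the constraint in (1) is either inactive or infeasible for all but an exponentially short range of $\alpha$.

## 2 RELATED WORK

The question connects threshold control, entropic control and limit theorems for returns.

**Quantile and threshold control.** Augmenting the state by the remaining threshold goes back at least to White (1993). Chow et al. (2018) use it for chance constraints, and Li et al. (2022) give dynamic programs for quantiles. Recent work studies learning under chance constraints (Lu and Yi, 2026). The risk advantage considered here is that of Anonymous (2026), who analyzes its estimation. These works concern how to find a good policy. We compare the best policy with the risk-neutral one.

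**Entropic control.** The eigenvalue formulation of exponential-utility control is due to Howard and Matheson (1972). Jaquette (1976) shows that discounting makes the optimal policy ultimately stationary and mean-optimal. Bäuerle et al. (2024; 2026) study Blackwell optimality and the stability of policies in the risk parameter. Closest to our construction, Marthe et al. (2025) compute the *breakpoints* at which the finite-horizon entropic optimum changes. They use the resulting policies as Chernoff-bound proxies for threshold and quantile objectives. We borrow their term and show that the first long-run breakpoints determine the exact exponent for the original objectives.

**Limit theorems for returns.** The idea that mean-optimal policies also control risk at long horizons has several precedents. Mandl (1974) develops central limit theorems for controlled chains, and Arlotto et al. (2014) identify problems in which the optimal mean bounds the variance. In channel coding, Wagner et al. (2020) obtain second-order gains from feedback by switching between mean-optimal inputs with different variances. These results work at the scale of the standard deviation. We know of no earlier exponential comparison with all history-dependent policies at a fixed quantile level.

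For uncontrolled discounted sums, Blanchet and Glynn (2018) give normal approximations and Edgeworth expansions. Our analysis uses the tilting method of Bahadur and Ranga Rao (1960), which Book (1973) extended to weighted sums, and the adiabatic normalization of Kato (1950). We prove the versions we need.

## 3 METHODOLOGY

### 3.1 PROBLEM FORMULATION

Fix finite state and action spaces $\mathcal S$ and $\mathcal A$. Each pair $(s,a)$ determines a joint law for the reward $R$ and next state $S'$, with $|R|\le r_{\max}$. Policies may be randomized and history-dependent. The model stays fixed while $\gamma=e^{-1/H}$ tends to one, so $H\sim1/(1-\gamma)$.

Let $G_t=\sum_{j\ge0}\gamma^jR_{t+j}$ and $G=G_0$. These are bounded in absolute value by $R_\star=r_{\max}/(1-\gamma)$. Write $Q_\alpha(G)=\inf\{y:\Pr(G\le y)\ge\alpha\}$. The remaining requirement is defined by $B_0=q$ and $B_{t+1}=(B_t-R_t)/\gamma$, so that

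$$G-q=\gamma^t(G_t-B_t). \tag{2}$$

**Assumption 1** (Strict mean optimality). There are a deterministic stationary policy $\pi_\star$ with an irreducible state chain, a number $\rho$ and a function $v$ such that

$$\Delta(s,a)=\rho+v(s)-\mathbb E[R+v(S')\mid s,a]$$

is zero for $a=\pi_\star(s)$ and positive otherwise.

**Assumption 2** (Noise). For some state $s$, the variable $R+v(S')$ is not almost surely constant under $(s,\pi_\star(s))$.

When all transition probabilities are positive, Assumption 1 says that the average-optimal deterministic stationary policy is unique. It then holds for Lebesgue-almost every vector of mean rewards. Assumption 2 says that this policy has positive asymptotic variance.

Let $Z_s$ be the return of $\pi_\star$ from $s$. Let $Z_{s,a}$ be the return obtained by playing $a$ once and then following $\pi_\star$. Denote their distribution functions by $F_s$ and $F_{s,a}$. The reward and risk advantages of $\pi_\star$ are

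$$A_r(s,a)=\mathbb EZ_{s,a}-\mathbb EZ_s,\qquad A_p(s,b,a)=F_{s,a}(b)-F_s(b). \tag{3}$$

Our main object is the *width of the trade-off*,

$$W_s(q)=F_s(q)-\inf_\pi\Pr\nolimits_s^\pi(G\le q). \tag{4}$$

For large $H$, the policy $\pi_\star$ maximizes the discounted mean, as (12) below confirms. It therefore solves (1) when $\alpha\ge F_s(q)$. Problem (1) is infeasible when $\alpha<F_s(q)-W_s(q)$.

### 3.2 ENTROPIC GAPS AND BREAKPOINTS

For complex $z$, define the matrix

$$\mathsf P(z)_{ss'}=\mathbb E\big[e^{zR}\mathbf 1\{S'=s'\}\mid s,\pi_\star(s)\big].$$

For real $\beta$, let $e^{\Lambda(\beta)}$ be the Perron eigenvalue of $\mathsf P(\beta)$ and $h_\beta$ a positive right eigenvector. The *entropic gap* is

$$\Delta_\beta(s,a)=\frac1\beta\left(1-\frac{\mathbb E[e^{\beta R}h_\beta(S')\mid s,a]}{e^{\Lambda(\beta)}h_\beta(s)}\right). \tag{5}$$

It is analytic in $\beta$, with $\Delta_0=\Delta$. It is positive when an agent with exponential utility of parameter $\beta$ prefers $\pi_\star(s)$ to a single use of $a$.

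Let $(\beta_-,\beta_+)$ be the largest open interval around zero on which $\Delta_\beta(s,a)>0$ for all $s$ and all $a\ne\pi_\star(s)$. Its endpoints, possibly infinite, are the *breakpoints*. Define

$$x(\beta)=\frac{\Lambda(\beta)}\beta,\qquad \Psi(\beta)=\int_0^\beta x(u)\,du,\qquad I(\beta)=\Lambda(\beta)-\Psi(\beta). \tag{6}$$

Appendix A.1 shows that $x(0)=\rho$ and $x'>0$. It also shows that $I$ increases strictly from zero to infinity as $\beta$ moves away from zero in either direction. Our exponent is

$$\kappa=\min\{I(\beta_-),I(\beta_+)\}\in(0,\infty]. \tag{7}$$

### 3.3 THE RISK ADVANTAGE AT LONG HORIZONS

**Proposition 1** (Risk advantage as an entropic gap). *Suppose Assumptions 1–2 hold. There are continuous positive functions $c_s$ such that, as $H\to\infty$,*

$$A_p\big(s,Hx(\beta),a\big)=\frac{c_s(\beta)}{\sqrt H}\,e^{-HI(\beta)}\big\{\Delta_\beta(s,a)+o(1)\big\}, \tag{8}$$

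*uniformly in $s$, $a$ and $\beta$ in compact subsets of $\mathbb R$.*

The quantity $x(\beta)$ is the entropic certainty equivalent per step. An agent who still needs $b$ therefore ranks single deviations like an entropic agent whose certainty equivalent is $b/H$.

Call a family of thresholds $q=q_H$ *central* if $|q-\rho H|=O(\sqrt H)$. Every fixed quantile of $Z_s$ is central, by Lemma 3. Central thresholds correspond to $\beta=O(H^{-1/2})$. There, (8) is asymptotically a positive multiple of $-A_r(s,a)$, so the two advantages recommend the same action.

## 4 THEORETICAL ANALYSIS

We first show where the two objectives agree exactly. We then measure what can be gained elsewhere, and at what cost. Proposition 1 is proved in Appendix A and the theorems in Appendix B.

### 4.1 Exact risk neutrality

**Theorem 1** (Agreement of the two objectives). *Suppose Assumptions 1–2 hold, and fix $\beta_-<\beta_1<0<\beta_2<\beta_+$. For all sufficiently large $H$, the following holds for every state $s$ and every*

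$$b\in[Hx(\beta_1),Hx(\beta_2)].$$

*Any policy that starts with an action $a\ne\pi_\star(s)$ has strictly smaller mean return than $\pi_\star$ and strictly larger probability of $\{G\le b\}$.*

*Consequently, for every $q$ and $\alpha$, every solution of (1) almost surely plays $\pi_\star(S_t)$ whenever $B_t$ lies in this interval.*

The comparison allows any continuation after the first action. The interval extends on the order of $\sqrt H$ standard deviations on each side of the mean.

### 4.2 Width and price of the trade-off

The matching lower bounds use one further condition.

**Assumption 3** (Crossing). We have $\kappa<\infty$, and some gap $\Delta_\beta(s,a)$ changes sign at a breakpoint that attains the minimum in (7).

For example, this holds when the relevant zero is simple.

**Theorem 2** (Width of the trade-off). *Suppose Assumptions 1–2 hold. Fix the initial state $s$ and $\alpha\in(0,1)$.*

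*(i) For every $k\in(0,\kappa)$ and all sufficiently large $H$,*

$$\sup_{q\in\mathbb R}W_s(q)\le e^{-kH},\qquad \sup_\pi Q_\alpha(G^\pi)-Q_\alpha(G^{\pi_\star})\le e^{-kH}.$$

*(ii) If Assumption 3 also holds, then for central $q$,*

$$W_s(q)=e^{-(\kappa+o(1))H},\qquad \sup_\pi Q_\alpha(G^\pi)-Q_\alpha(G^{\pi_\star})=e^{-(\kappa+o(1))H}.$$

The exponent depends on neither $\alpha$ nor the initial state. Part (i) says that one stationary policy stochastically dominates all policies up to an exponentially small error. Integrating over thresholds gives the same bound for every nondecreasing utility with values in $[0,1]$. It also bounds the possible gain in conditional value-at-risk by $2R_\star e^{-kH}/\alpha$.

The mechanism is visible in (2). Unless $G=q$, the requirement $B_t$ diverges, and it does so in bounded steps while it is of order $H$. Another action becomes useful only when $B_t/H$ approaches $x(\beta_-)$ or $x(\beta_+)$. By then the probability still at stake is about $e^{-HI(\beta_\pm)}$.

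**Theorem 3** (Price of reducing risk). *Suppose Assumptions 1–3 hold. Fix the initial state $s$ and let $q$ be central.*

*(i) Fix $\zeta>\kappa$ and set $\alpha=F_s(q)-e^{-\zeta H}$. For large $H$, problem (1) is feasible and has value*

$$\mathbb EZ_s-e^{-(2(\zeta-\kappa)+o(1))H}.$$

*(ii) Fix $\lambda>0$ and let $L(\pi,\lambda)=\mathbb E[G^\pi]-\lambda\{\Pr(G^\pi\le q)-\alpha\}$. Then*

$$\sup_\pi L(\pi,\lambda)-L(\pi_\star,\lambda)=e^{-(2\kappa+o(1))H}.$$

On the exponential scale, the price is the square of the fraction of the width that is used. The square comes from postponing deviations. The outcome is still open at time $t$ with probability about $\gamma^t$, and the cost of a deviation at that time carries a second factor $\gamma^t$. Part (ii) applies to methods that cap the multiplier, including that of Anonymous (2026). Under a fixed cap, the possible gain in their Lagrangian has twice the exponent of the width.

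## 5 EXAMPLES

**A safe and a risky action.** Take one state. The risky action pays $0$ or $3$ with equal probability, and the safe action pays $1$. The risky action is mean-optimal, and

$$\Delta_\beta(\text{safe})=\frac{(e^\beta-1)(e^{2\beta}+e^\beta-1)}{\beta(1+e^{3\beta})}.$$

Thus $\beta_+=\infty$, and $\beta_-=\log\frac{\sqrt5-1}2$ is a simple zero. With $y=\frac32|\beta_-|$,

$$\kappa=\log\cosh y-\int_0^y\frac{\log\cosh u}{u}\,du\approx0.1155.$$

A riskless action is always available, yet it can raise the 20% quantile by only $e^{-(\kappa+o(1))H}$.

**A deadline changes the answer.** Run the same model for $N$ undiscounted steps, with $q=3\lfloor(N-1)/2\rfloor$. The first $N-1$ risky rewards total exactly $q$ with probability asymptotic to $\sqrt{2/(\pi N)}$. On that event, a final safe action lowers the violation probability from $1/2$ to zero. The width is therefore at least $(1+o(1))(2\pi N)^{-1/2}$. The discounted problem has no last step to exploit.

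**Strictness and noise are needed.** If two actions pay fair signs $\pm1$ and $\pm2$, both are mean-optimal. Their 20% return quantiles nevertheless differ by order $\sqrt H$. For the role of noise, let one action pay $0$, and let another pay $1$ with probability $0.9$ and $-10$ otherwise. The first is strictly mean-optimal, but one use of the second raises the 20% quantile by $1$.

**The downside-risk environment.** Restrict the synthetic environment of Anonymous (2026) to its two extreme actions. The breakpoint is the negative root of $0.975e^{2\beta}+0.025e^{-48\beta}=1$. Evaluating (7) gives $\beta_-\approx-0.018$ and $\kappa\approx0.0075$. At $\gamma=0.99$ we have $\kappa H<1$, and the reported episodes end after 20 or 40 steps. The trade-off observed there is thus outside our asymptotic regime.

## 6 CONCLUSION

In an ergodic discounted MDP with a strict and noisy mean-optimal policy, reward credit and risk credit select the same action until the outcome is almost decided. The remaining trade-off is exponentially small, and entropic breakpoints determine both its width and its price. The results are asymptotic for a fixed finite model. They do not cover continuous actions or a constraint on a separate cost signal. When the decisive breakpoint is a tangency, our upper bounds on the gain hold, but we have not determined the exact exponent.

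## REFERENCES

Anonymous. Quantile-constrained reinforcement learning via distributional credit assignment. Submitted to ICLR 2027, 2026.

A. Arlotto, N. Gans, and J. M. Steele. Markov decision problems where means bound variances. *Operations Research*, 62(4), 2014.

R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Annals of Mathematical Statistics*, 31(4), 1960.

N. Bäuerle, M. Pitera, and Ł. Stettner. Blackwell optimality and policy stability for long-run risk sensitive stochastic control. arXiv:2406.15952, 2024.

N. Bäuerle, M. Pitera, and Ł. Stettner. Policy stability and ultimate stationarity in discounted risk-sensitive stochastic control. arXiv:2601.06998, 2026.

J. Blanchet and P. Glynn. Approximations for the distribution of perpetuities with small discount rates. Manuscript, 2018.

S. A. Book. A large deviation theorem for weighted sums. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 26, 1973.

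Y. Chow, M. Ghavamzadeh, L. Janson, and M. Pavone. Risk-constrained reinforcement learning with percentile risk criteria. *Journal of Machine Learning Research*, 18(167), 2018.

R. A. Howard and J. E. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 18(7), 1972.

S. C. Jaquette. A utility criterion for Markov decision processes. *Management Science*, 23(1), 1976.

T. Kato. On the adiabatic theorem of quantum mechanics. *Journal of the Physical Society of Japan*, 5(6), 1950.

X. Li, H. Zhong, and M. L. Brandeau. Quantile Markov decision processes. *Operations Research*, 70(3), 2022.

C. Lu and H. Yi. Learning chance-constrained MDPs with Bellman distributional certificates. arXiv:2609.30856, 2026.

P. Mandl. Estimation and control in Markov chains. *Advances in Applied Probability*, 6(1), 1974.

A. Marthe, S. Bounan, A. Garivier, and C. Vernade. Efficient risk-sensitive planning via entropic risk measures. arXiv:2502.20423, 2025.

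A. B. Wagner, N. V. Shende, and Y. Altuğ. A new method for employing feedback to improve coding performance. *IEEE Transactions on Information Theory*, 66(11), 2020.

D. J. White. Minimizing a threshold probability in discounted Markov decision processes. *Journal of Mathematical Analysis and Applications*, 173(2), 1993.

## A DERIVATION OF THE RISK-ADVANTAGE FORMULA

Assumptions 1–2 hold throughout the appendices, and $H$ is sufficiently large. Positive constants $c,C$ may change between lines. They may depend on the model and on parameters declared fixed, but not on $H$.

### A.1 Transforms of the return

The Perron eigenvalue is simple, so $\Lambda$ and a suitable choice of $h_\beta$ are analytic. Put $u_\beta=\partial_\beta\log h_\beta$. Under $\pi_\star$,

$$\mathbb E\big[e^{\beta R-\Lambda(\beta)}h_\beta(S')/h_\beta(s)\mid s\big]=1,$$

and the integrand defines a tilted transition law. One differentiation at zero shows that $(\Lambda'(0),u_0)$ solves the same Poisson equation as $(\rho,v)$. By irreducibility, $\Lambda'(0)=\rho$ and $u_0-v$ is constant. Hence $x(0)=\rho$ and $\Delta_0=\Delta$.

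Differentiating twice and averaging under the stationary tilted law gives

$$\Lambda''(\beta)=\mathbb E_\beta\big[(R+u_\beta(S')-u_\beta(S)-\Lambda'(\beta))^2\big].$$

If this vanished, the expression inside the square would vanish almost surely under the original law as well. Then $u_\beta-v$ would be constant, contradicting Assumption 2. Thus $\Lambda''>0$, and $x'(\beta)=\int_0^1u\Lambda''(u\beta)\,du>0$. Finally, $\beta I'(\beta)=\beta\Lambda'(\beta)-\Lambda(\beta)$ is positive for $\beta\neq0$ and increases as $\beta$ moves away from zero. This proves the properties of $I$ stated in Section 3.2.

Let $M_s(z)=\mathbb Ee^{zZ_s}$ and $M_{s,a}(z)=\mathbb Ee^{zZ_{s,a}}$. With $M=(M_s)_s$,

$$M(z)=\mathsf P(z)M(\gamma z),\qquad M_{s,a}(z)=\mathbb E[e^{zR}M_{S'}(\gamma z)\mid s,a].$$

**Lemma 1** (Transforms near the real axis). *Fix $K>0$. There is $\delta>0$ such that $\Lambda$, $\Psi$ and $\Delta_z$ extend analytically to $\Omega=\{|\Re z|\le K,\ |\Im z|\le\delta\}$. There is also an analytic vector $w(z)$, positive for real $z$ and with $w(0)=\mathbf 1$, such that uniformly on $\Omega$,*

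$$M_s(z)=e^{H\Psi(z)}\{w_s(z)+O(1/H)\}, \tag{9}$$

$$\frac{M_s(z)-M_{s,a}(z)}z=e^{H\Psi(z)}\{w_s(z)\Delta_z(s,a)+O(1/H)\}. \tag{10}$$

*Proof.* We bound products of the normalized matrices and then compare $M$ with an approximate solution of its recursion.

**Step 1: Stability.** Let $d$ be the period of the chain. For real $z$, the eigenvalues of maximal modulus are $\omega e^{\Lambda(z)}$ with $\omega^d=1$, and all are simple. For every complex $z$, the cyclic block structure makes $\mathsf P(z)$ similar to $\omega\mathsf P(z)$. On a thin neighborhood of $[-K,K]$, these eigenvalues therefore continue analytically as $\omega e^{\Lambda(z)}$, and the others stay uniformly smaller in modulus.

Choose $\Omega$ inside this neighborhood. The powers of $\mathsf T(z)=e^{-\Lambda(z)}\mathsf P(z)$ are uniformly bounded near $\Omega$. By Cauchy's estimate they are uniformly Lipschitz on $\Omega$. The uniformly equivalent norms $\|y\|_z=\sup_{n\ge0}\|\mathsf T(z)^ny\|$ thus satisfy

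$$\|\mathsf T(z)y\|_z\le\|y\|_z\le(1+C|z|/H)\|y\|_{\gamma z}.$$

Since $\sum_t\gamma^t\le H+1$, the products $\mathsf T(z)\mathsf T(\gamma z)\cdots\mathsf T(\gamma^tz)$ are bounded uniformly in $t$, $z\in\Omega$ and $H$.

**Step 2: An approximate solution.** Choose analytic right and left eigenvectors $h(z)$ and $\ell(z)$ with $\ell h=1$, $h(0)=\mathbf1$ and $h>0$ on the real axis. Multiply $h$, and divide $\ell$, by $\exp(-\int_0^z\ell h')$. This arranges $\ell h'=0$. Put

$$k=-z(\mathrm{Id}-\mathsf T+h\ell)^{-1}\mathsf Th'.$$

Then $\ell k=0$ and $(\mathrm{Id}-\mathsf T)k=-z\mathsf Th'$. For $g=h+k/H$, Taylor expansion gives

$$\mathsf T(z)g(\gamma z)=g(z)+O(|z|/H^2),\qquad g(0)=\mathbf1.$$

The vector $N(z)=\exp\{-\sum_{t\ge0}\Lambda(\gamma^tz)\}M(z)$ satisfies $N(z)=\mathsf T(z)N(\gamma z)$ and $N(0)=\mathbf1$. Iterating the recursion for $N-g$ and using Step 1 yields $N-g=O(1/H)$.

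The function $t\mapsto\Lambda(ze^{-t/H})$ has second derivative $O(e^{-t/H}/H^2)$. The trapezoidal rule therefore gives

$$\sum_{t\ge0}\Lambda(\gamma^tz)=H\Psi(z)+\tfrac12\Lambda(z)+O(1/H).$$

This proves (9) with $w=e^{\Lambda/2}h$. Shrink $\delta$ so that no component of $w$ vanishes on $\Omega$.

**Step 3: One different action.** Insert (9) in the recursion for $M_{s,a}$, and use $H\Psi(\gamma z)=H\Psi(z)-\Lambda(z)+O(1/H)$. This gives

$$e^{-H\Psi(z)}\{M_s(z)-M_{s,a}(z)\}-zw_s(z)\Delta_z(s,a)=O(1/H).$$

The left side is analytic and vanishes at zero. Dividing by $z$ and applying the maximum principle on $\Omega$ proves (10). □

We record two consequences. For $Z=Z_s$ or $Z=Z_{s,a}$, Chernoff's inequality gives

$$\begin{aligned}\Pr(Z\le Hx(\beta))&\le Ce^{-HI(\beta)}&&(-K\le\beta\le0),\\ \Pr(Z\ge Hx(\beta))&\le Ce^{-HI(\beta)}&&(0\le\beta\le K).\end{aligned} \tag{11}$$

Evaluating (10) at zero gives

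$$-A_r(s,a)=\Delta(s,a)+O(1/H)\in[c,C]\qquad\text{for }a\ne\pi_\star(s). \tag{12}$$

Hence the value of $\pi_\star$ satisfies the discounted optimality equation. Any policy that starts with another action loses at least $c$ in mean.

**Lemma 2** (Transforms away from the real axis). *Fix $K>0$. For $|\beta|\le K$ and all real $\xi$,*

$$|M_s(\beta+i\xi)|+|M_{s,a}(\beta+i\xi)|\le C\exp\{H\Psi(\beta)-cH\min(\xi^2,1)\}. \tag{13}$$

*Moreover, for every fixed $L>0$ there is $\Xi$, independent of $H$, such that*

$$\sup_{|\xi|\ge\Xi}|M_s(i\xi)|\le e^{-LH}. \tag{14}$$

*Proof.* We find a contraction at a single frequency. Discounting then carries $\xi$ through all smaller frequencies, which removes any lattice obstruction.

**Step 1: Contraction of a block.** Fix a state $o$. Let $\tau$ and $Y$ be the length and undiscounted reward of an excursion from $o$ under $\pi_\star$. Then

$$Y-\rho\tau=\sum_{t<\tau}\{R_t+v(S_{t+1})-v(S_t)-\rho\}$$

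is a stopped martingale with mean zero. Its variance is positive by Assumption 2 and irreducibility. So it is positive with positive probability for some excursion length $t_1$, and negative with positive probability for some length $t_2$. With $n=t_1t_2$, the measure

$$\nu=\Pr\nolimits_o^{\pi_\star}(R_0+\dots+R_{n-1}\in\cdot\,,\ S_n=o)$$

charges both sides of $\rho n$. Define

$$\chi(\xi)=\iint\{1-\cos\xi(y-y')\}\,\nu(dy)\nu(dy'),\qquad D(u)=\int_0^u\frac{\chi(\xi)}\xi\,d\xi.$$

Since $\nu$ is not concentrated at a point, $D(u)\ge c\min(u^2,1)$. By Tonelli's theorem, $D(u)\to\infty$ as $u\to\infty$.

For $z=\beta+i\xi$ we have $|\mathsf P(z)^j|\le\mathsf P(\beta)^j$ entrywise, and

$$[\mathsf P(\beta)^n]_{oo}^2-\big|[\mathsf P(z)^n]_{oo}\big|^2=\iint e^{\beta(y+y')}\{1-\cos\xi(y-y')\}\,\nu(dy)\nu(dy')\ge c\chi(\xi).$$

Let $m=n+|\mathcal S|$. For each row $s$, choose $j<|\mathcal S|$ with $[\mathsf P(0)^j]_{so}>0$, and factor $\mathsf P^m=\mathsf P^j\mathsf P^n\mathsf P^{m-j-n}$. In the operator norm induced by $|y|_\beta=\max_s|y_s|/h_\beta(s)$, we obtain

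$$|\mathsf P(z)^m|_\beta\le\exp\{m\Lambda(\beta)-c\chi(\xi)\}.$$

**Step 2: Multiplying the blocks.** Fix $\Xi\ge1$. The block $\mathsf P(z)\cdots\mathsf P(\gamma^{m-1}z)$ equals $\mathsf P(z)^m+O(|z|/H)$. We use this when $|\xi|\le\Xi$. Otherwise we bound the block entrywise by its value at $\beta$, which is $\mathsf P(\beta)^m+O(|\beta|/H)$. Passing from $|\cdot|_\beta$ to $|\cdot|_{\gamma^m\beta}$ costs a factor $1+O(|\beta|/H)$.

Iterate over $z,\gamma^mz,\gamma^{2m}z,\dots$. The errors form geometric series with total $O_\Xi(1)$, so

$$\log|M(z)|_\beta\le\sum_{j\ge0}m\Lambda(\gamma^{mj}\beta)-c\sum_{j:\,\gamma^{mj}|\xi|\le\Xi}\chi(\gamma^{mj}\xi)+O_\Xi(1).$$

Each sum differs from the corresponding integral over $j$ by at most the total variation of its summand, which is $O_\Xi(1)$. Therefore

$$\log|M(z)|_\beta\le H\Psi(\beta)-\frac{cH}mD(\min\{|\xi|,\Xi\})+O_\Xi(1),$$

where $c$ does not depend on $\Xi$. Taking $\Xi=1$ proves (13) for $M_s$, and the one-step recursion extends it to $M_{s,a}$. Taking $\beta=0$ and $cD(\Xi)/m>L+1$ proves (14). □

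### A.2 Proof of Proposition 1

We enclose $A_p$ between two continuous functions and invert their transforms.

Let $U$ be independent and uniform on $[0,1/H]$, and put $\phi(z)=\mathbb Ee^{zU}$. The functions

$$A^\pm(b)=\Pr(Z_{s,a}\mp U\le b)-\Pr(Z_s\pm U\le b)$$

are continuous and compactly supported, and $A^-(b)\le A_p(s,b,a)\le A^+(b)$. Integration by parts gives

$$\widehat A^\pm(z):=\int e^{zb}A^\pm(b)\,db=\frac{M_s(z)\phi(\pm z)-M_{s,a}(z)\phi(\mp z)}z.$$

Let $z=\beta+i\xi$ with $|\beta|\le K$. Then $|\phi(\pm z)|\le C\min(1,H/|\xi|)$, so $\widehat A^\pm$ is integrable in $\xi$ and

$$A^\pm(b)=\frac1{2\pi}\int_{\mathbb R}e^{-zb}\widehat A^\pm(z)\,d\xi.$$

Take $b=Hx(\beta)=H\Psi'(\beta)$, so that $-\beta b+H\Psi(\beta)=-HI(\beta)$. By (13), the range $|\xi|>\delta$ contributes $O(e^{-HI(\beta)-cH}\log H)$.

On $\Omega$ we have $(\phi(\pm z)-1)/z=O(1/H)$. By Lemma 1, the range $|\xi|\le\delta$ therefore contributes

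$$\frac{e^{-HI(\beta)}}{2\pi}\int_{-\delta}^{\delta}e^{H\{\Psi(z)-\Psi(\beta)-i\xi\Psi'(\beta)\}}\{w_s(z)\Delta_z(s,a)+O(1/H)\}\,d\xi.$$

Choose $\delta$ small enough that $\Re\Psi''\ge c$ on $\Omega$, and substitute $\xi=y/\sqrt H$. The integrand is bounded by $Ce^{-cy^2}$. It converges to $e^{-x'(\beta)y^2/2}w_s(\beta)\Delta_\beta(s,a)$, uniformly for $|\beta|\le K$ and bounded $y$. Both $A^+$ and $A^-$ thus satisfy (8), with

$$c_s(\beta)=\frac{w_s(\beta)}{\sqrt{2\pi x'(\beta)}}.\qquad\square$$

### A.3 Exponentially short intervals

**Lemma 3** (Local estimates). *The variable $(Z_s-\rho H)/\sqrt H$ converges in law to $\mathcal N(0,x'(0))$. Fix $K,L>0$. If $|b-\rho H|\le K\sqrt H$ and $e^{-LH}\le\epsilon\le1$, then*

$$\frac{c\epsilon}{\sqrt H}\le\Pr(b<Z_s\le b+\epsilon)\le\frac{C\epsilon}{\sqrt H}. \tag{15}$$

*For all $b\in\mathbb R$ and $u\ge e^{-LH}$,*

$$\Pr(|Z_s-b|\le u)\le Cu. \tag{16}$$

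*Proof.* The limit law follows from (9) at $z=iy/\sqrt H$. Denote its density by $\varphi$.

Let $V$ be independent with the triangular density on $[-\eta,\eta]$, where $e^{-LH}/2\le\eta\le1$. Its characteristic function is bounded by $\min\{1,4/(\eta\xi)^2\}$. Apply Fourier inversion to the density $f_\eta$ of $Z_s+V$, choosing $\Xi$ from (14) with $L+1$ in place of $L$.

The range $|\xi|>\Xi$ contributes $O(e^{-(L+1)H}/\eta)=O(e^{-H})$. The range $\delta<|\xi|\le\Xi$ contributes $O(e^{-cH})$ by (13). On $|\xi|\le\delta$, we use (9) and the substitution of Section A.2. Together these give

$$\sqrt H f_\eta(y)=\varphi\big((y-\rho H)/\sqrt H\big)+o(1),$$

uniformly in $y$ and $\eta$. The shape of the triangular density implies

$$\eta f_\eta(y)\le\Pr(|Z_s-y|<\eta),\qquad \Pr(|Z_s-y|\le\eta/2)\le2\eta f_\eta(y).$$

Take $y=b+\epsilon/2$, with $\eta=\epsilon/2$ in the first inequality and $\eta=\epsilon$ in the second. This proves (15). The upper bound holds for every $b$, and covering by short intervals gives (16). □

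## B PROOFS AND EXTENSIONS

### B.1 Proof of Theorem 1

We first turn the sign of the risk advantage into a bound against all policies.

**Lemma 4** (Bound against all policies). *Fix $\beta_-<\beta_1<0<\beta_2<\beta_+$. For every $s$ and every real $b$,*

$$W_s(b)\le C\big\{(1-F_s(b))e^{-HI(\beta_1)}+F_s(b)e^{-HI(\beta_2)}\big\}. \tag{17}$$

*Proof.* Write $b_i=Hx(\beta_i)$ and $\eta_i=Ce^{-HI(\beta_i)}$, and fix any policy.

**Step 1: The two tails.** By (11), $F_s(b_1)\le\eta_1$ for every $s$. By (10) and positivity of the gaps, $M_{s,a}(u)\le M_s(u)$ for all $u\in[0,\beta_2]$. Consequently,

$$\exp\Big(\beta_2\sum_{j<t}\gamma^jR_j\Big)M_{S_t}(\gamma^t\beta_2)$$

is a bounded supermartingale converging to $e^{\beta_2G}$. Chernoff's inequality gives $\Pr_s^\pi(G>b_2)\le\eta_2$ for every policy and state.

**Step 2: Stopping at the tails.** Start from $B_0=b$, and let $\tau\ge0$ be the first time that $B_t\notin[b_1,b_2]$. By Proposition 1, $A_p\ge0$ on this interval. The conditional drift of $F_{S_t}(B_t)$, given the history and the action, is $A_p(S_t,B_t,A_t)$. The process stopped at $\tau$ is therefore a bounded submartingale.

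Let $E=\{\tau<\infty,\ B_\tau<b_1\}$ and $u=1-\Pr(E)$. Optional stopping gives

$$F_s(b)\le\eta_1(1-u)+u.$$

Outside $E$ there are two cases. If $\tau=\infty$, then $B_t$ is bounded and (2) forces $G=b$, which is a violation. If $B_\tau>b_2$, Step 1 shows that the conditional violation probability is at least $1-\eta_2$. Hence

$$\Pr\nolimits_s^\pi(G\le b)\ge(1-\eta_2)u\ge F_s(b)-\eta_2F_s(b)-\frac{\eta_1}{1-\eta_1}(1-F_s(b)).\qquad\square$$

*Proof of Theorem 1.* The assertion about the mean follows from (12).

For the probability, choose $\beta_1'\in(\beta_-,\beta_1)$ and $\beta_2'\in(\beta_2,\beta_+)$. Write $b=Hx(\beta)$ with $\beta\in[\beta_1,\beta_2]$. Apply Lemma 4 after the first transition and average. A policy starting with $a$ has violation probability at least

$$F_{s,a}(b)-C\big\{(1-F_{s,a}(b))e^{-HI(\beta_1')}+F_{s,a}(b)e^{-HI(\beta_2')}\big\}.$$

If $\beta\le0$, then $I(\beta_1')\ge I(\beta)+c$, and $F_{s,a}(b)\le Ce^{-HI(\beta)}$ by (11). If $\beta\ge0$, then $I(\beta_2')\ge I(\beta)+c$ and $1-F_{s,a}(b)\le Ce^{-HI(\beta)}$. In both cases the subtracted term is $O(e^{-HI(\beta)-cH})$. Proposition 1 gives

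$$F_{s,a}(b)-F_s(b)\ge cH^{-1/2}e^{-HI(\beta)},$$

which is larger.

Finally, suppose that a feasible policy deviates at some time $t$, with $B_t$ in the stated interval, with positive probability. On that event, replace it by $\pi_\star$ from time $t$ onward. The new policy is feasible and has a larger mean. □

### B.2 Proof of Theorem 2

The lower bound uses a single deviation just beyond a breakpoint. We allow the deviation to be postponed, as Theorem 3 will require.

**Lemma 5** (One postponed deviation). *Suppose Assumption 3 holds. Fix $k>\kappa$ and $L>0$, and let $q$ be central. There is $c_0>0$ with the following property. For every integer $T\ge0$ with $\gamma^T\ge e^{-LH}$ and every $d\in[0,c_0\gamma^T/\sqrt H]$, some policy satisfies*

$$\Pr\nolimits_s^\pi(G\le q)\le F_s(q)-de^{-kH},\qquad \mathbb E_s^\pi G\ge\mathbb EZ_s-C\gamma^Td.$$

*Proof.* We locate a band of requirements where a deviation helps, and show that the process visits it after time $T$.

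**Step 1: A favorable band.** Assumption 3 provides a pair $(\bar s,\bar a)$ and a compact interval $J$ of positive length, just beyond a breakpoint, on which $\Delta_\beta(\bar s,\bar a)<0$ and $I(\beta)<k$. By Proposition 1,

$$A_p(\bar s,b,\bar a)\le-e^{-kH}\qquad\text{for }b\in\mathcal B:=Hx(J).$$

The band $\mathcal B$ has length proportional to $H$. It lies at distance at least $2c_1H$ from $\rho H$, for some $c_1>0$.

**Step 2: Remaining undecided until time $T$.** Run $\pi_\star$. If $\mathcal B$ lies below $\rho H$, let $E=\{q<G\le q+\gamma^T\}$. Otherwise let $E=\{q-2\gamma^T<G\le q-\gamma^T\}$. By (15), $\Pr(E)\ge c\gamma^T/\sqrt H$.

On $E$ we have $|G_T-B_T|\le2$. When $|B_T-\rho H|>c_1H$, the conditional probability of this inequality given the past is at most $Ce^{-cH}$, by (11). That conditional probability is zero unless $|B_T|\le R_\star+2$. The last event implies $|G-q|\le(2R_\star+2)\gamma^T$, so it has probability $O(H\gamma^T)$ by (16). Therefore

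$$\Pr\big(E\cap\{|B_T-\rho H|\le c_1H\}\big)\ge\frac{c\gamma^T}{\sqrt H}-CH\gamma^Te^{-cH}\ge\frac{c'\gamma^T}{\sqrt H}.$$

**Step 3: Reaching the band.** On this event, (2) shows that $B_t$ diverges in the direction of $\mathcal B$. The update $b\mapsto(b-R)/\gamma$ is increasing, and it moves points of size $O(H)$ by $O(1)$. The process therefore cannot jump over the middle third of $\mathcal B$, and it enters that third after time $T$.

From the first such entrance, irreducibility gives probability at least $c$ of visiting $\bar s$ within $|\mathcal S|$ steps. The requirement stays in $\mathcal B$ during those steps. Thus

$$\tau=\inf\{t\ge T:S_t=\bar s,\ B_t\in\mathcal B\}$$

is finite with probability at least $c_0\gamma^T/\sqrt H$.

Follow $\pi_\star$, except that at time $\tau$ play $\bar a$ with probability $d/\Pr(\tau<\infty)$. The deviation occurs with total probability $d$. Step 1 bounds the change in violation probability, and (12) bounds the change in mean. □

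*Proof of Theorem 2.* For (i), choose $k'\in(k,\kappa)$. Apply Lemma 4 with $I(\beta_1),I(\beta_2)>k'$ to obtain $\sup_qW_s(q)\le e^{-k'H}$.

Let $q_\alpha=Q_\alpha(Z_s)$, which is central by Lemma 3. With $\epsilon=e^{-kH}$, (15) shows that every policy satisfies

$$\Pr\nolimits_s^\pi(G\le q_\alpha+\epsilon)\ge\alpha+c\epsilon/\sqrt H-e^{-k'H}\ge\alpha.$$

Hence $Q_\alpha(G^\pi)\le q_\alpha+\epsilon$.

For (ii), fix $k>\kappa$. Lemma 5 with $T=0$ gives $W_s(q)\ge c_0H^{-1/2}e^{-kH}$ for central $q$. Now take $\epsilon=e^{-kH}/H$ and $q=q_\alpha+\epsilon$. Since $F_s(q_\alpha-\epsilon)<\alpha$, (15) and Lemma 5 give a policy with

$$\Pr\nolimits_s^\pi(G\le q)<\alpha+2C\epsilon/\sqrt H-c_0H^{-1/2}e^{-kH}<\alpha.$$

Its quantile is at least $q_\alpha+\epsilon$. Letting $k\downarrow\kappa$ and using (i) proves both equalities. □

### B.3 Proof of Theorem 3

We bound the risk reduction of any policy by its loss in mean, and match the bound using Lemma 5.

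**Step 1: The first deviation.** For a policy $\pi$, write

$$\ell=\mathbb EZ_s-\mathbb E_s^\pi G,\qquad g=F_s(q)-\Pr\nolimits_s^\pi(G\le q),\qquad \tau=\inf\{t:A_t\ne\pi_\star(S_t)\}.$$

Couple its run with a run of $\pi_\star$ that agrees until $\tau$, and call the latter's return $G^\star$. Conditioning at $\tau$ and using (12), with $\gamma^\infty=0$, gives

$$\ell\ge c\,\mathbb E\gamma^\tau,\qquad g\le\mathbb E\big[W_{S_\tau}(B_\tau)\mathbf1\{\tau<\infty\}\big].$$

Fix $k\in(0,\kappa)$ and $L>0$. Theorem 2 bounds $W_{S_\tau}(B_\tau)$ by $e^{-kH}$, and this width vanishes when $|B_\tau|>R_\star$. If $\gamma^\tau\le u$ and $|B_\tau|\le R_\star$, then (2) gives $|G^\star-q|\le2R_\star u$. Markov's inequality and (16) therefore yield, for all $u\ge e^{-LH}$,

$$g\le e^{-kH}\big\{\Pr(\gamma^\tau>u)+\Pr(|G^\star-q|\le2R_\star u)\big\}\le C_1e^{-kH}\Big(\frac\ell u+Hu\Big). \tag{18}$$

**Step 2: The constrained value.** A feasible policy has $g\ge e^{-\zeta H}$. In (18), take $L=\zeta$ and $u=e^{-(\zeta-k)H}/(2C_1H)$. This gives

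$$\ell\ge\frac{e^{-2(\zeta-k)H}}{4C_1^2H}.$$

Conversely, fix $k'\in(\kappa,\zeta)$ and put $d=e^{-(\zeta-k')H}$. Apply Lemma 5 with exponent $k'$, with $L=\zeta$, and with the largest $T$ for which $c_0\gamma^T/\sqrt H\ge d$. The resulting policy has $g\ge e^{-\zeta H}$ and $\ell\le C\sqrt H\,d^2$. Letting $k\uparrow\kappa$ and $k'\downarrow\kappa$ proves (i).

**Step 3: The Lagrangian.** The Lagrangian gain is $\lambda g-\ell$. Taking $L=\kappa$ and $u=C_1\lambda e^{-kH}$ in (18) gives

$$\lambda g-\ell\le C_1^2\lambda^2He^{-2kH}.$$

For the reverse bound, use (i) with any $\zeta>2\kappa$. Then $2(\zeta-\kappa)>\zeta$, so some policy has $\lambda g-\ell\ge\frac12\lambda e^{-\zeta H}$. Letting $k\uparrow\kappa$ and $\zeta\downarrow2\kappa$ proves (ii). □

### B.4 Transient states

Suppose that the chain of $\pi_\star$ has a single recurrent class together with transient states, and that Assumption 2 holds at a recurrent state. For $z$ near zero, the transient block has smaller spectral radius than the recurrent block. The right eigenvector is close to $\mathbf1$, and $\Lambda''(0)>0$. Appendix A therefore applies for sufficiently small $K$, with $o$ chosen recurrent. The only other use of irreducibility is to reach $\bar s$ in Lemma 5. Hence Theorem 1 holds for $\beta_1,\beta_2$ close enough to zero, and Theorem 2(i) holds for some $k>0$.
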